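# The price of firm delivery dates in assemble-to-order systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that assembles to order often wants to tell each customer, on arrival, exactly when the product will be ready. We determine, up to a universal constant, how much such firm dates can cost. The model has Poisson demand, deterministic lead times, linear holding and back-order costs, and an arbitrary 0–1 bill of materials. Group the back-order penalties into classes by rounding them to powers of two, and let \(M\) be the largest number of classes spanned by the products that share a component.

When pipeline stock is counted in the cost, the worst-case ratio between the best firm-date policy and the optimal policy is \(\Theta(\sqrt M)\). The bound has no other dependence on the bill of materials, the demand rates or the lead times. In particular, it is constant under equal penalties. First-come first-serve allocation, the usual way to obtain firm dates, can lose a factor \(\Omega(\log k/\log\log k)\) even then, where \(k\) is the number of components per product.

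When pipeline stock is not counted, the ratio remains \(\Theta(\sqrt M)\) if newsvendor fractiles are at least \(1/2\) and mean lead time demands are bounded. The policy behind our upper bound solves a large dynamic program. We also give a simple policy, based on a two-stage stochastic program, with ratio \(O(M)\) when pipeline stock is counted.

**Keywords:** Assemble-to-order systems, Delivery date quotation, First-come first-serve allocation, Optimal allocation, Worst-case analysis

## 1 Introduction

In an assemble-to-order (ATO) system, products compete for components. Good allocation rules exploit the freedom to change plans: a unit meant for a waiting customer goes to a more urgent one who arrives later. A company that has promised a delivery date has given up much of that freedom.

Van Jaarsveld and Scheller-Wolf (2015) draw attention to this conflict. Among the reasons that companies use first-come first-serve (FCFS) allocation, they list its ability to guarantee a date when a demand arrives, which other simple rules lack. They then ask what FCFS costs in systems of industrial size. They find small losses in many examples, and prove that the relative loss vanishes in a fixed system as penalties grow. For a repair shop with 110 spare parts, their bounds leave a gap of up to 60%.

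But FCFS is only one way to promise dates, and its loss need not be the cost of the promise. This suggests three questions:

1. What does it cost to give every customer a firm date on arrival, and does this cost grow with the size of the system?
2. Is FCFS close to the best way of giving firm dates?
3. Can a simple firm-date policy have a guarantee that is independent of system size?

We study these questions in their model, with Poisson demand, deterministic lead times, linear costs and unit usage of components. Our benchmark is the optimum \(C^*\) over all ordering and allocation policies. We write \(D\) for the holding cost of the average pipeline stock, so that \(C^*+D\) is the optimal cost of a company that pays for its pipeline.

Our main result, Theorem 4, answers the first question. If the penalties of the products that share a component span at most \(M\) classes, the best firm-date cost is at most \(200\sqrt M\,(C^*+D)\). The order \(\sqrt M\) is best possible. The price of firm dates is thus governed by the number of penalty classes, however many components and products there are. If newsvendor fractiles are at least \(1/2\) and mean lead time demands are bounded, the term \(D\) can be dropped at the expense of the constant (Corollary 5).

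In the worst case, the answer to the second question is negative. There are systems with equal penalties in which FCFS, with any ordering policy, is worse than a firm-date policy by a factor that grows without bound (Proposition 6).

For the third question, we give an all-or-nothing policy with cost \(O(M)(C^*+D)\) (Proposition 7). Its analysis uses a lower bound in which allocation is done with hindsight, and against that bound the factor \(M\) cannot be improved. Reaching \(\sqrt M\) requires an argument that uses the optimal policy's own ignorance of the future. Section 3.4 supplies it.

Section 2 reviews the literature. Section 3 gives the model and three reductions, Section 4 the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Literature review

**Allocation in ATO systems:** Song and Zhao (2009) and Lu et al. (2010) compare FCFS with no-holdback rules. The former show that sharing a component need not lower costs under FCFS; our example in Section 4.3 is an extreme form of this effect. Doğru et al. (2010) introduce a stochastic programming (SP) lower bound. Reiman and Wang (2015) and Reiman et al. (2023) use such bounds to construct policies that are asymptotically optimal for a fixed bill of materials as lead times grow. These policies keep revising which back-orders to serve, and so do not fix dates on arrival.

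**Non-asymptotic guarantees:** DeValve et al. (2020) give a constant-factor approximation for the one-period problem. DeValve and Myles (2025) prove, under a cost condition, a 1.618 guarantee for a base-stock policy in periodic-review networks with purchasing costs. Their policy commits replenishments to back-orders, as ours do. In their model the demand of a whole period is seen before any of it is allocated. The value of such advance knowledge is what we need to bound.

**Promising dates:** Keskinocak et al. (2001) and Kapuscinski and Tayur (2007) study reliable quotation for a single production resource. Chen et al. (2020) study the cost of commitment in adversarial scheduling. Plambeck and Ward (2008) treat a high-volume ATO system with a maximum lead time quote for each product, and with expediting. We know of no earlier worst-case comparison of firm-date policies with the optimal policy in general ATO systems.

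**Admission control:** Our policies decide on arrival whether a demand may use shelf stock. For adversarial arrivals, Alon et al. (2005) minimize rejections within polylogarithmic factors, but they may revoke an acceptance. Our simple policy is related to the total-order-service model of Song et al. (1999), and its analysis uses the product form of loss networks (Kelly 1991). We also use two standard devices: threshold rounding, and an exponential change of measure combined with Jensen's inequality.

## 3 Methods

We convert an arbitrary policy into a firm-date policy in three steps. Section 3.2 extracts from it a rule that judges demands in batches. Section 3.3 shows that immediate accept-or-divert decisions are enough to produce firm dates. Section 3.4 turns batch decisions into immediate ones.

### 3.1 Model and preliminaries

There are finitely many products \(i\) and components \(j\). We use the following notation:

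- \(\mathcal J^i\): the components of product \(i\), each used once. Let \(k=\max_i|\mathcal J^i|\).
- \(\mathcal I_j\): the nonempty set of products that use component \(j\).
- \(\lambda^i>0\): the rate of product \(i\) demand. Demands form independent Poisson processes.
- \(l_j>0\): the lead time of component \(j\), with \(\bar l=\max_j l_j\).
- \(\mu_j=l_j\sum_{i\in\mathcal I_j}\lambda^i\): the mean lead time demand, with \(\bar\mu=\max_j\mu_j\).
- \(b^i>0\) and \(h_j>0\): the back-order and holding cost rates. With \(h^i=\sum_{j\in\mathcal J^i}h_j\), the newsvendor (NV) fractile of product \(i\) is \(b^i/(b^i+h^i)\).
- \(B^i(t)\) and \(H_j(t)\): back-orders, and stock on hand including committed units.
- \(S_j(t)\): stock on hand plus stock on order.

Assembly is instantaneous. A policy starts with a fixed finite stock of its choice, and with no orders or back-orders. It may then order and assemble in any way that depends only on past and present demand and an independent random seed. Its cost is

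\[
C(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\Big[\sum_i b^iB^i(t)+\sum_j h_jH_j(t)\Big]dt .
\]

A **firm-date policy** fixes the assembly time of each demand when that demand arrives, and always keeps to it. Under FCFS, the units of each component are assigned in order of delivery to the demands in order of arrival.

Let \(C^*\), \(C^{\rm fd}\) and \(C^{\rm fc}\) be the infimum costs over all policies, firm-date policies, and FCFS policies with arbitrary ordering. Let \(D=\sum_jh_j\mu_j\).

Round each \(b^i\) up to a power of two, \(\hat b^i\). Let \(\beta_1<\beta_2<\cdots\) be the distinct rounded values, and define the class \(c(i)\) by \(\hat b^i=\beta_{c(i)}\). Put

\[
M=\max_j\Big(1+\max_{i\in\mathcal I_j}c(i)-\min_{i\in\mathcal I_j}c(i)\Big).
\]

Then \(M\) is at most the number of distinct penalties. Also \(M\le2+\log_2R\), where \(R\) is the largest ratio between the penalties of two products that share a component.

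We will repeatedly use one consequence of the lead times:

\[
\text{at most } S_j(t) \text{ units of component } j \text{ are consumed in } (t,t+l_j]. \tag{1}
\]

### 3.2 From an arbitrary policy to a stage rule

For integer \(g\), let \(\tau_g=2^g\), and let group \(g\) be \(\mathcal J_g=\{j:\tau_g\le l_j<2\tau_g\}\). Sums over \(g\) run over the nonempty groups.

Fix an integer \(K\ge1\). A *batch* for group \(g\) is a copy of the demand process on an interval of length \(\delta_g=\tau_g/(2K)\). A **\(K\)-stage rule** receives \(K\) independent batches and labels each demand *kept* or *dropped*. The labels in batch \(r\) may depend only on batches \(1,\dots,r\).

**Proposition 1.** *Let \(\pi\) have finite cost and let \(\varepsilon>0\).*

1. *There is a \(T>0\) for which the quantities \(\sigma_j=\frac1T\int_0^T\mathbb ES_j(t)\,dt\) and \(\bar B^i=\frac1T\int_0^{T+\bar l}\mathbb EB^i(t)\,dt\) satisfy*
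\[
\sum_jh_j\sigma_j+\sum_ib^i\bar B^i\le C(\pi)+D+\varepsilon. \tag{2}
\]
2. *For every \(K\), each group \(g\) has a \(K\)-stage rule that almost surely keeps at most \(\lfloor2\sigma_j\rfloor\) demands using \(j\), for all \(j\in\mathcal J_g\). The expected numbers \(d_g^i\) of dropped product \(i\) demands satisfy*
\[
\sum_g\sum_ib^id_g^i\le2K\sum_ib^i\bar B^i. \tag{3}
\]

A larger \(K\) leaves the rule less knowledge of the future, and it drops more demands.

### 3.3 From admission decisions to firm dates

Suppose that each group *admits* or *diverts* each demand on arrival. Consider a demand that arrives at time \(t\). Let \(W\) be the largest lead time among its components in groups that divert it, with \(W=0\) if there are none. We promise the date \(t+W\) and obtain the components as follows:

- A component with \(l_j\le W\) is ordered for this demand at time \(t+W-l_j\).
- A component with \(l_j>W\) is taken from the shelf at time \(t+W\) and reordered at once.

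**Proposition 2.** *Suppose that for each \(g\) and \(j\in\mathcal J_g\), group \(g\) admits at most \(s_j\) demands using \(j\) in any interval \((t-3\tau_g,t]\). With initial shelf stocks \(s_j\), every promise is kept, and the cost is at most*
\[
\sum_jh_js_j+\sum_g2\tau_gP_g. \tag{4}
\]
*Here \(P_g\) is the upper long-run average, per unit time, of the expected sum of \(b^i\) over the demands diverted by \(g\).*

### 3.4 Removing the look-ahead

A stage rule sees a whole batch before it decides. A firm-date policy sees nothing beyond the present demand. In a large system a batch contains many demands, so the difference can be substantial. The next proposition is the central step of the paper.

**Proposition 3.** *Suppose a \(K\)-stage rule for group \(g\) almost surely keeps at most \(z_j\in\mathbb Z_+\) demands using \(j\), for all \(j\in\mathcal J_g\). Let \(d^i\) be its expected number of dropped product \(i\) demands. Then, on a period of length \(\tau_g/8\), there is a deterministic rule that decides on arrival and has the following properties:*

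1. *It admits at most \((\lceil M/K\rceil+2)z_j\) demands using \(j\), for all \(j\in\mathcal J_g\).*
2. *The expected sum of \(b^i\) over the demands it diverts is at most \(2\ln2\,\sum_ib^id^i\).*

The idea is that the labels of a stage rule reveal information about later arrivals. After the demands are thinned by fair coins, each dropped demand accounts for at most one bit. A bit about a class can be paid for at that class's penalty. The danger is that many cheap drops reveal information about a few expensive arrivals.

To prevent this, we *stagger* the classes: class \(c\) enters the stage rule \(c\) batches late. The label of a cheap demand then depends only on expensive demands that lie in its past. Staggering adds \(M-1\) batches for each component, and so multiplies the stock by about \(1+M/K\). Balancing this against the factor \(K\) in (3) gives the square root.

## 4 Results

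### 4.1 The price of firm dates

**Theorem 4.**

1. *In every system of Section 3.1,*
\[
C^{\rm fd}\le200\sqrt M\,(C^*+D).
\]
2. *For every \(M\ge8\) there is a system with \(M\) classes in which*
\[
C^{\rm fd}\ge\frac{\sqrt M}{96}\,(C^*+D).
\]
*In this system all lead times and holding costs equal one, \(\bar\mu\le1\), and all products have the same NV fractile, which exceeds \(1/2\).*

Hence the worst case of \((C^{\rm fd}+D)/(C^*+D)\) is \(\Theta(\sqrt M)\). The system in part 2 has \(\log R=O(M\log M)\). As a function of the penalty ratio, the worst case therefore lies between the orders \(\sqrt{\log R/\log\log R}\) and \(\sqrt{\log R}\).

In that system the products are the nodes of a tree, and each uses the leaves below it. A short wait lets the company see which cheap demands stand in the way of an expensive one. With firm dates, it must either hold stock for a whole chain of nested demands or delay a fixed share of them.

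### 4.2 Costs that exclude the pipeline

Van Jaarsveld and Scheller-Wolf (2015) measure costs without \(D\). For that measure we obtain the following.

**Corollary 5.** *If all NV fractiles are at least \(1/2\), then*
\[
C^{\rm fd}\le1500\sqrt{M\,\min\{1+\bar\mu,\ \ln(3kR)\}}\;C^* .
\]

Among such systems with \(\bar\mu\) bounded by a constant of at least one, the worst case of \(C^{\rm fd}/C^*\) is therefore \(\Theta(\sqrt M)\), by part 2 of Theorem 4. This covers slow-moving spare parts. For fast movers we do not know whether the logarithm is needed.

### 4.3 The cost of FCFS

**Proposition 6.** *For every integer \(m\ge5\) there is a system with \(k=4(2m^2)^m\) in which*
\[
C^{\rm fc}\ge\frac{m-4}{20}\,(C^{\rm fd}+D).
\]
*All its products have the same penalty, demand rate and NV fractile. All its components have the same lead time and holding cost.*

Here \(m\) is of order \(\log k/\log\log k\), while \(M=1\). So the loss of FCFS can be unbounded where the price of firm dates is bounded.

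### 4.4 A simple firm-date policy

The rule in Proposition 3 solves a dynamic program whose state has one coordinate per component. We now give a rule that is easy to run.

Let \(N_g^i\) be independent Poisson variables with means \(\lambda^i\tau_g/2\). For a real vector \(\sigma\ge0\), define

\[
L(\sigma)=\sum_jh_j\sigma_j+\sum_g\mathbb E\min\Big\{\sum_ib^ix^i:\ 0\le x^i\le N_g^i,\ \ \sum_{i\in\mathcal I_j}(N_g^i-x^i)\le\sigma_j\ \ (j\in\mathcal J_g)\Big\}. \tag{5}
\]

Minimizing \(L\) is a two-stage linear SP. It retains the constraint that only demands that have arrived can be back-ordered. Van Jaarsveld and Scheller-Wolf (2015) suspect that the absence of this constraint weakens their bound for the repair shop.

The **all-or-nothing policy** for \(\sigma\) draws \(\theta\) uniformly from \([1,2]\), once. Group \(g\) admits a class \(c\) demand if, for each of its components \(j\in\mathcal J_g\), it has admitted fewer than \(16\lfloor2\sigma_j\rfloor\) class \(c\) demands using \(j\) in the last \(3\theta\tau_g\) time units. Dates and orders follow Section 3.3.

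**Proposition 7.**

1. *\(\inf_\sigma L(\sigma)\le C^*+D\).*
2. *For every \(\sigma\), the all-or-nothing policy costs at most \(60M\,L(\sigma)\). With equal penalties it costs at most \(32L(\sigma)\).*
3. *In the systems of Theorem 4, part 2, \(C^{\rm fd}\ge(M/40)\inf_\sigma L(\sigma)\).*

Since part 2 holds for every \(\sigma\), an approximate minimizer found by sampling can be used.

### 4.5 Discussion

| Policy | Equal penalties | At most \(M\) classes |
|---|---|---|
| Best firm-date policy | \(\Theta(1)\) | \(\Theta(\sqrt M)\) |
| All-or-nothing, with \(\sigma\) minimizing (5) | \(\Theta(1)\) | \(O(M)\) |
| Best FCFS policy | \(\Omega(\log k/\log\log k)\) | \(\Omega(\log k/\log\log k)\) |

*Table 1: Worst-case cost ratio to the optimal policy, with pipeline stock counted.*

Table 1 separates two sources of loss. Promising dates is expensive only when many penalty levels compete for the same components. FCFS can also be expensive because products are large.

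In the repair shop of van Jaarsveld and Scheller-Wolf (2015), each combination of a repair type and a set of defective parts is a product, but there are only three penalties. Thus \(M\le3\), however large the assortment becomes. Our constants are far too large to predict percentage gaps in such a case. The results describe how the gaps can scale.

## 5 Conclusions and future research

With Poisson demand, deterministic lead times and pipeline stock counted, the worst-case price of firm delivery dates is of order \(\sqrt M\) for arbitrary 0–1 bills of materials. FCFS has no bound in terms of \(M\) alone.

Three questions remain. The first is whether the logarithm in Corollary 5 can be removed for fast movers. The second is whether an efficiently computable policy attains \(O(\sqrt M)\). The third concerns practice: our guarantees are long-run averages with large constants, and we have not studied the transient or numerical behavior of tuned all-or-nothing rules.

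## References

Alon, N., Y. Azar, S. Gutner. 2005. Admission control to minimize rejections and online set cover with repetitions. *Proc. SPAA 2005*. arXiv:0803.2842.

Brémaud, P. 1981. *Point Processes and Queues: Martingale Dynamics*. Springer.

Burman, D. Y., J. P. Lehoczky, Y. Lim. 1984. Insensitivity of blocking probabilities in a circuit-switching network. *J. Appl. Probab.* 21, 850–859.

Chen, L., F. Eberle, N. Megow, K. Schewior, C. Stein. 2020. A general framework for handling commitment in online throughput maximization. *Math. Programming* 183. arXiv:1811.08238.

Choi, K. P. 1994. On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.* 121, 245–251.

DeValve, L., J. Myles. 2025. Approximation algorithms for dynamic inventory management on networks. *Management Sci.* 71(7), 5893–5909.

DeValve, L., S. Pekeč, Y. Wei. 2020. A primal-dual approach to analyzing ATO systems. *Management Sci.* 66(11), 5389–5407.

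Doğru, M. K., M. I. Reiman, Q. Wang. 2010. A stochastic programming based inventory policy for assemble-to-order systems with application to the W model. *Oper. Res.* 58(4), 849–864.

Kapuscinski, R., S. Tayur. 2007. Reliable due-date setting in a capacitated MTO system with two customer classes. *Oper. Res.* 55(1), 56–74.

Kelly, F. P. 1991. Loss networks. *Ann. Appl. Probab.* 1(3), 319–378.

Keskinocak, P., R. Ravi, S. Tayur. 2001. Scheduling and reliable lead-time quotation for orders with availability intervals and lead-time sensitive revenues. *Management Sci.* 47(2), 264–279.

Lu, Y., J.-S. Song, Y. Zhao. 2010. No-holdback allocation rules for continuous-time assemble-to-order systems. *Oper. Res.* 58(3), 691–705.

Plambeck, E. L., A. R. Ward. 2008. Optimal control of a high-volume assemble-to-order system with maximum leadtime quotation and expediting. *Queueing Systems* 60, 1–69.

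Reiman, M. I., H. Wan, Q. Wang. 2023. Asymptotically optimal inventory control for assemble-to-order systems. *Stochastic Systems* 13(1). arXiv:1809.08271.

Reiman, M. I., Q. Wang. 2015. Asymptotically optimal inventory control for assemble-to-order systems with identical lead times. *Oper. Res.* 63(3), 716–732.

Song, J.-S., S. H. Xu, B. Liu. 1999. Order-fulfillment performance measures in an assemble-to-order system with stochastic leadtimes. *Oper. Res.* 47(1), 131–149.

Song, J.-S., Y. Zhao. 2009. The value of component commonality in a dynamic inventory system with lead times. *Manufacturing Service Oper. Management* 11(3), 493–508.

van Jaarsveld, W., A. Scheller-Wolf. 2015. Optimization of industrial-scale assemble-to-order systems. *INFORMS J. Comput.* 27(3), 544–560. (We refer to the version of May 6, 2014.)

## A Proofs

### Proof of Proposition 1

1) Let \(O_j(t)\) be the number of units ordered by time \(t\), with \(O_j(t)=0\) for \(t<0\). The stock on order is \(O_j(t)-O_j(t-l_j)\), and its integral over \([0,T]\) is \(\int_{T-l_j}^TO_j(t)\,dt\).

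By time \(t+l_j\), each of the first \(O_j(t)\) units has been consumed or is on hand. So \(O_j(t)\) is at most the demand for \(j\) up to \(t+l_j\), plus \(H_j(t+l_j)\). The expected integral is therefore at most
\[
\mu_j(T+l_j)+\int_T^{T+\bar l}\mathbb EH_j(t)\,dt .
\]
Since \(C(\pi)<\infty\), there are arbitrarily large \(T\) for which the expected cost incurred in \([T,T+\bar l]\) is at most \(\bar l\,(C(\pi)+1)\). Any sufficiently large such \(T\) satisfies (2).

2) Fix \(g\) and write \(\delta=\delta_g\). Draw \(t\) uniformly from \([0,T]\), independently of everything else. For \(r=1,\dots,K\), let \(\Pi_r\) be the demands in
\[
\big(t+(2r-2)\delta,\ t+(2r-1)\delta\big],
\]
with times measured from the left endpoint. These are \(K\) independent batches, and they are independent of \(S_j(t)\).

Call a demand in \(\Pi_r\) *prompt* if \(\pi\) serves it by time \(t+2r\delta\). For a demand \(e\), let \(p_e\) be the conditional probability that it is prompt, given \(\Pi_1,\dots,\Pi_K\). The batches after \(r\) are independent of \(t\) and of the history up to \(t+2r\delta\). Hence, for \(e\in\Pi_r\), the value \(p_e\) depends only on \(\Pi_1,\dots,\Pi_r\).

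Prompt demands are served in \((t,t+\tau_g]\). Taking conditional expectations in (1) gives
\[
\sum_{e\text{ using }j}p_e\le\mathbb ES_j(t)=\sigma_j\qquad(j\in\mathcal J_g). \tag{6}
\]

A demand in \(\Pi_r\) that is not prompt is, at time \(t+2r\delta\), a back-order with age in \([\delta_g,2\delta_g)\). Let \(\bar B_g^i\) be the part of \(\bar B^i\) due to back-orders of such ages. As \(2r\delta\le\bar l\), the expected number of non-prompt product \(i\) demands in each batch is at most \(\bar B_g^i\). The age ranges of different groups are disjoint, so
\[
\sum_g\mathbb E\sum_{e\text{ of product }i}(1-p_e)\le K\bar B^i. \tag{7}
\]

Keep \(e\) if and only if \(p_e\ge1/2\). The indicator of being kept is at most \(2p_e\), and that of being dropped is at most \(2(1-p_e)\). Now (6) and (7) give the claim. ∎

### Proof of Proposition 2

Suppose a demand takes \(j\in\mathcal J_g\) from the shelf, so that \(W<l_j\). Then group \(g\) admitted it. Moreover, \(W\) is zero or a lead time from a lower group, so \(W<\tau_g\). The replacement unit arrives \(W+l_j<3\tau_g\) after the demand did.

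The units missing from the shelf at time \(t\), including any being taken at \(t\), thus belong to demands admitted in \((t-3\tau_g,t]\). There are at most \(s_j\) of these, so the shelf never runs short.

Specially ordered units are consumed on delivery, so \(H_j\le s_j\). Finally, \(W\) is at most the sum of \(2\tau_g\) over the groups that divert the demand. This gives (4). ∎

### Proof of Proposition 3

Write \(\delta=\delta_g\). Rescale the period, of length \(\tau_g/8=K\delta/4\), to \([0,K)\). Product \(i\) then arrives at rate \(\nu^i=\lambda^i\delta/4\). Let \(a^i\) be the incidence vector of \(\mathcal J^i\cap\mathcal J_g\), and let \(y^0_j=(\lceil M/K\rceil+2)z_j\) be the initial budget.

*Step 1: the dynamic program.* Admitting a product \(i\) demand subtracts \(a^i\) from the budget, which must stay nonnegative. Diverting it costs \(\hat b^i\). Let \(V(u,y)\) be the least expected cost from time \(u\) with integer budget \(0\le y\le y^0\). A larger budget can imitate a smaller one, so for \(y\ge a^i\),
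\[
\Delta^i(u,y):=V(u,y-a^i)-V(u,y)\ge0 .
\]
Put \(f^i(u,y)=\min\{1,\Delta^i(u,y)/\hat b^i\}\) if \(a^i\le y\le y^0\), and \(f^i(u,y)=1\) for all other integer vectors \(y\). The Bellman equation of this finite-state problem is
\[
-\partial_uV(u,y)=\sum_i\nu^i\hat b^if^i(u,y),\qquad V(K,y)=0. \tag{8}
\]
It is optimal to admit exactly when \(y\ge a^i\) and \(\Delta^i\le\hat b^i\). Since \(b^i\le\hat b^i\le2b^i\), it suffices to prove
\[
V(0,y^0)\le\ln2\,\sum_i\hat b^id^i. \tag{9}
\]

Let \(X\) be a finite set of points \((u,i)\) with distinct times in \([0,K)\). Define
\[
y_X(u)=y^0-\sum_{(v,i)\in X,\ v<u}a^i,
\]
\[
Z_c(X)=\sum_{i:\,c(i)\ge c}\Big[\nu^i\int_0^Kf^i(u,y_X(u))\,du-\sum_{u:\,(u,i)\in X}f^i(u,y_X(u))\Big].
\]
Suppose \(X\) fits within the budget \(y^0\). Following \(V\) along the path \(y_X\) and using (8), we get
\[
V(0,y^0)=\sum_i\nu^i\hat b^i\int_0^Kf^i(u,y_X(u))\,du-\sum_{(u,i)\in X}\Delta^i(u,y_X(u)).
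\]
We have \(\Delta^i\ge\hat b^if^i\) and, with \(\beta_0=0\), \(\hat b^i=\sum_{c\le c(i)}(\beta_c-\beta_{c-1})\). Therefore
\[
V(0,y^0)\le\sum_c(\beta_c-\beta_{c-1})\,Z_c(X). \tag{10}
\]
This holds for every \(X\) within the budget, even one chosen with knowledge of the future.

*Step 2: a staggered path.* Take independent batches \(\Pi_1,\Pi_2,\dots\). Divide them into consecutive blocks of \(K\), and apply the stage rule to each block separately. Give every demand an independent fair coin.

For each class \(c\) and each \(r=1,\dots,K\), copy the class \(c\) demands of batch \(\Pi_{r+c}\) into \([r-1,r)\), rescaling time linearly. Call these points *candidates*. They retain their labels and coins. The candidates of the different products form independent Poisson processes on \([0,K)\) with rates \(\lambda^i\delta=4\nu^i\).

Let \(X\) be the set of kept candidates whose coin shows heads. The candidates using a given \(j\) come from at most \(K+M-1\) consecutive batches. These meet at most \(\lceil M/K\rceil+2\) blocks, each of which keeps at most \(z_j\) demands using \(j\). So \(X\) fits within the budget almost surely, and (10) applies.

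Let \(N_c\) be the number of dropped candidates of classes \(c\) and above. The \(K\) batches used by any one class occupy each position within a block exactly once. Hence
\[
\mathbb EN_c=\sum_{i:\,c(i)\ge c}d^i. \tag{11}
\]

*Step 3: one bit per dropped demand.* Fix \(c\). Call classes \(c\) and above *high*, and the others *low*. Let \(\tilde X\) consist of the low points of \(X\) and all high candidates showing heads, whether kept or dropped.

For \(u\in[r-1,r)\), let \(\mathcal G_u\) be generated by

- the batches \(\Pi_1,\dots,\Pi_{r+c-1}\) with their coins, and
- the times, products and coins, but not the labels, of the high candidates up to time \(u\).

This filtration has two properties.

First, a low candidate at a time up to \(u\) comes from a batch with index at most \(r+c-1\). Its label depends on no later batch. So \(\tilde X\) is adapted, and \(F^i(u):=f^i(u,y_{\tilde X}(u))\) is predictable.

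Second, the high candidates after time \(u\) come from batches with index at least \(r+c\), and from parts of those batches that \(\mathcal G_u\) has not revealed. They and their coins are independent of \(\mathcal G_u\). So the high points of \(\tilde X\) are Poisson processes of rates \(2\nu^i\) with respect to this filtration.

For such processes and bounded predictable \(F^i\), the exponential supermartingale (Brémaud 1981, Chapter VI) gives
\[
\mathbb E\exp\sum_{i\text{ high}}\Big[2\nu^i\int_0^K\big(1-e^{-F^i(u)}\big)du-\sum_{u:\,(u,i)\in\tilde X}F^i(u)\Big]\le1 .
\]
Since \(2(1-e^{-x})\ge x\) on \([0,1]\), it follows that \(\mathbb E\,e^{Z_c(\tilde X)}\le1\).

The batches and the coins of the kept candidates determine \(X\) and \(N_c\). Given this information, all dropped high candidates show tails with probability \(2^{-N_c}\), and then \(\tilde X=X\). Thus
\[
\mathbb E\big[2^{-N_c}e^{Z_c(X)}\big]\le\mathbb E\,e^{Z_c(\tilde X)}\le1 .
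\]
By Jensen's inequality, \(\mathbb EZ_c(X)\le\ln2\cdot\mathbb EN_c\). Taking expectations in (10) and using (11) proves (9). ∎

### Proof of Theorem 4

1) Take a policy \(\pi\) of finite cost, \(\varepsilon>0\), and \(K=\lceil\sqrt M\rceil\), so that \(\lceil M/K\rceil\le K\). Apply Proposition 1, and then Proposition 3 with \(z_j=\lfloor2\sigma_j\rfloor\). Let group \(g\) restart the resulting rule every \(\tau_g/8\) time units.

An interval of length \(3\tau_g\) meets at most 25 of these periods. So Proposition 2 applies with
\[
s_j=25(K+2)\lfloor2\sigma_j\rfloor,\qquad P_g\le\frac8{\tau_g}\,2\ln2\sum_ib^id_g^i .
\]
By (4), (3) and (2), the cost is at most
\[
50(K+2)\sum_jh_j\sigma_j+(64\ln2)K\sum_ib^i\bar B^i\le50(K+2)\big(C(\pi)+D+\varepsilon\big).
\]
Use \(K+2\le4\sqrt M\), and take the infimum over \(\pi\) and \(\varepsilon\).

2) *The system.* Take a complete tree with \(A=32M^3\) children per internal node. The leaves are at level 1 and the root is at level \(M\). The \(n=A^{M-1}\) leaves are the components, with \(h_j=l_j=1\). Each node is a product that uses the leaves in its subtree.

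A product at level \(m\) has rate \(M^{-2}\) and penalty \(b^i=M^2A^{m-1}=M^2h^i\). So there are \(M\) classes, each of which uses every component, and
\[
\mu_j=1/M,\qquad D=n/M,\qquad\sum_i\lambda^ib^i=Mn .
\]

*A policy without firm dates.* Let \(K=\lceil\sqrt M\rceil\). At each multiple of \(1/K\), process the demands of the preceding interval. Serve a demand from the shelf, and reorder its components, if the interval has no other demand at its node or at an ancestor. Serve each remaining demand one time unit later from a special order.

The demands served from the shelf at one epoch use disjoint sets of leaves. So \(K\) units of each component suffice. The mean wait is at most \(\frac1{2K}+\frac1{MK}\le\frac1K\). Hence
\[
C^*+D\le n\,(K+M/K+1/M)\le3\sqrt M\,n. \tag{12}
\]

*A bound for firm dates.* Let \(\pi\) be a firm-date policy of finite cost. Take \(T\) from Proposition 1, and draw \(t\) uniformly from \([0,T]\), independently. Call a demand *late* if its promised wait exceeds \(1/2\).

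For \(m=1,\dots,M-1\), let slot \(m\) be \(\big(t+\frac{m-1}{2M},\,t+\frac m{2M}\big]\). A level \(m\) node is *active* if it has a demand in slot \(m\). Nodes are active independently, with probability
\[
q=1-e^{-1/(2M^3)}\ge\frac1{4M^3},
\]
so that \(Aq\ge8\).

Choose a path \(v_M,\dots,v_1\) down from the root. Let \(v_m\) be a uniformly random active child of \(v_{m+1}\), or a uniformly random child if none is active. By symmetry, \(v_{m+1}\) is uniform on its level. It is determined by slots after \(m\) and independent random choices, so it is independent of the history through slot \(m\). Likewise, \(v_1\) is a uniform leaf that is independent of the stocks at time \(t\).

Let \(E_m\) be the event that \(v_{m+1}\) has at least \(Aq/2\) active children. By Chebyshev's inequality, \(\mathbb P(E_m)\ge1-4/(Aq)\ge1/2\). For any level \(m\) node \(v\),
\[
\mathbb P\big(E_m,\ v_m=v\ \big|\ \text{history through slot }m\big)\le\frac1{A^{M-m-1}}\cdot\frac2{Aq}\le\frac{8M^3A^{m-1}}n. \tag{13}
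\]
Because dates are firm, this history, which includes the seed, determines which demands of slot \(m\) are late.

A late demand arriving by \(T+\frac12\) spends at least \(\frac12\) time unit as a back-order before \(T+1\). It falls in slot \(m\) with probability at most \(1/(2MT)\). So the expected number of late level \(m\) demands in slot \(m\) is at most \(\frac1M\sum_{i\text{ at level }m}\bar B^i\).

On \(E_m\) the node \(v_m\) is active. Using (13), we obtain
\[
\mathbb P(v_m\text{ has a demand in slot }m\text{ that is not late})\ge\frac12-\frac8n\sum_{i\text{ at level }m}b^i\bar B^i .
\]
All such demands use the leaf \(v_1\) and are served in \((t,t+1]\). By (1), their number is at most \(S_{v_1}(t)\), whose mean is \(\frac1n\sum_j\sigma_j\). Summing over \(m\) gives
\[
\sum_j\sigma_j+8\sum_ib^i\bar B^i\ge\frac{n(M-1)}2 .
\]
By (2), \(C^{\rm fd}+D\ge n(M-1)/16\). For \(M\ge8\) this implies
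\[
C^{\rm fd}\ge Mn/32. \tag{14}
\]
Dividing (14) by (12) completes the proof. ∎

### Proof of Corollary 5

Let \(Y_j\) be Poisson with mean \(\mu_j\), and define
\[
\Phi_j(p)=\min_{s\in\mathbb Z}\big[h_j\mathbb E(s-Y_j)^++p\,\mathbb E(Y_j-s)^+\big].
\]
Under any policy, \(H_j(t)-\sum_{i\in\mathcal I_j}B^i(t)\) is the inventory position at \(t-l_j\) minus an independent copy of \(Y_j\). Hence \(\sum_j\Phi_j(p_j)\le\gamma C^*\) whenever \(p\ge0\), \(\gamma\ge1\) and \(\sum_{j\in\mathcal J^i}p_j\le\gamma b^i\) for all \(i\).

By assumption \(h^i\le b^i\), so we may take \(p_j=h_j\) and \(\gamma=1\). Let \(U\) be the difference of two independent copies of \(Y_j\). Then \(\Phi_j(h_j)\ge h_j\mathbb E|U|/2\). We have \(\mathbb EU^2=2\mu_j\) and \(\mathbb EU^4=2\mu_j+12\mu_j^2\). Hölder's inequality gives \(\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}\), so
\[
C^*\ge\sum_j\frac{h_j\mu_j}{\sqrt{1+6\mu_j}}. \tag{15}
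\]
Thus \(D\le\sqrt{1+6\bar\mu}\,C^*\), and Theorem 4 gives the bound in terms of \(\bar\mu\).

For the other bound, let \(\Lambda=\ln(3kR)>1\). Call \(j\) *slow* if \(\mu_j<\Lambda\), and *fast* otherwise.

*Slow components.* Deleting the fast components increases neither \(C^*\) nor \(M\). By Theorem 4 and (15), the best firm-date cost of the remaining system satisfies
\[
C_{\rm slow}\le200\sqrt M\,(1+\sqrt{7\Lambda})\,C^* .
\]

*Fast components.* Put \(p_j=\max\{h_j,\ \min_{i\in\mathcal I_j}b^i/k\}\). These prices allow \(\gamma=2\), so \(\sum_j\Phi_j(p_j)\le2C^*\). Let \(s_j\) attain \(\Phi_j(p_j)\). As \(p_j\ge h_j\), we have \(\mathbb P(Y_j\le s_j)\ge1/2\). The median of \(Y_j\) is at least \(\mu_j-\ln2\) (Choi 1994), so \(s_j+1\ge\mu_j\).

Let \(w=\lceil3\sqrt{\mu_j\Lambda}\rceil\le4\sqrt{\mu_j\Lambda}\). For integers \(y>s_j\),
\[
\frac{\mathbb P(Y_j=y+w)}{\mathbb P(Y_j=y)}\le\prod_{r=1}^w\frac{\mu_j}{\mu_j+r}\le\exp\Big(-\frac{w^2}{2(\mu_j+w)}\Big)\le e^{-\Lambda}.
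\]
The last step uses that \(w^2/(\mu_j+w)\) increases in \(w\), and that \(3\sqrt{\mu_j\Lambda}\le3\mu_j\).

Run component \(j\) under FCFS with base-stock level \(s_j+w\). Each demand then knows on arrival when its unit will be available. The mean number of demands waiting for \(j\) is
\[
\mathbb E(Y_j-s_j-w)^+\le\frac{\mathbb E(Y_j-s_j)^+}{3kR},
\]
and each of them has \(b^i\le kRp_j\). The mean uncommitted stock is at most \(\mathbb E(s_j-Y_j)^++w\).

*The combined policy.* Promise each demand the latest of its date in the slow system and the times at which its fast components are available. Its wait is at most the sum of these separate waits. While it waits, it costs at most \(b^i+h^i\le2b^i\) per unit time, including the units set aside for it. Therefore
\[
C^{\rm fd}\le2C_{\rm slow}+\sum_{j\text{ fast}}\Big(\Phi_j(p_j)+4h_j\sqrt{\mu_j\Lambda}\Big).
\]
By (15), \(\sum_{j\text{ fast}}h_j\sqrt{\mu_j}\le\sqrt7\,C^*\). The right side is thus at most
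\[
\big[400\sqrt M(1+\sqrt{7\Lambda})+2+4\sqrt{7\Lambda}\big]C^*\le1500\sqrt{M\Lambda}\,C^*. \qquad∎
\]

### Proof of Proposition 6

The components are the cells of a \(k\times k\) grid, with \(h_j=l_j=1\). The products are the rows and the columns, each with rate \(1/m\) and penalty \(m^2k\). Then \(D=2k^2/m\le k^2\).

For a firm-date policy, keep one separate kit for each product. A demand that finds its kit takes it, and the kit is reordered. Any other demand waits one time unit for a special order. The kit is missing with probability at most \(1/m\). Holding and back-order costs are each at most \(2k^2\), so \(C^{\rm fd}+D\le5k^2\).

Now take an FCFS policy of finite cost, \(T\) from Proposition 1, and an independent \(t\) uniform on \([0,T]\). Fix a row, and let \(\alpha\) be the probability that its cells have total stock \(\sum_jS_j(t)<km/2\). On that event, at least \(k/2\) of its cells have \(S_j(t)\le m\).

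Independently of the stocks and of one another, each column receives at least \(m\) demands in \((t,t+\frac12)\) with probability at least
\[
e^{-1/(2m)}\frac{(2m)^{-m}}{m!}\ge\frac12(2m^2)^{-m}=\frac2k .
\]
So, on that event, the column of one of these cells does so with conditional probability at least \(1-e^{-1}>1/2\). FCFS then assigns all units of that cell that can be available by \(t+1\) to demands that arrive before \(t+\frac12\). A row demand arriving at \(t+\frac12\) waits more than \(\frac12\).

It follows that the row has \(\bar B^i\ge\alpha/(4m)\), and its cells have \(\sum_j\sigma_j\ge(1-\alpha)km/2\). Together they contribute at least \(km/4\) to the left side of (2). Summing over the rows gives \(C^{\rm fc}+D\ge k^2m/4\), and so \(C^{\rm fc}\ge(m-4)k^2/4\). ∎

### Proof of Proposition 7

1) Take \(K=1\) in the proof of Proposition 1. The batch for group \(g\) has counts distributed as \(N_g\). By (6), the choice \(x^i=\sum_{e\text{ of product }i}(1-p_e)\) is feasible in (5). By (7) and (2), \(L(\sigma)\le C(\pi)+D+\varepsilon\).

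2) Proposition 2 applies with \(s_j=16M\lfloor2\sigma_j\rfloor\), so the holding cost is at most \(32M\sum_jh_j\sigma_j\).

Fix a group \(g\) and a class \(c\), and write \(\tau=\tau_g\). Call a vector of class \(c\) demand counts *feasible* if it uses at most \(16\lfloor2\sigma_j\rfloor\) units of each \(j\in\mathcal J_g\). Let \(Q_\rho\) have independent Poisson entries with means \(\rho\lambda^i\tau/2\), and let
\[
\Gamma(\rho)=-\ln\mathbb P(Q_\rho\text{ is feasible})\ge0 .
\]

Given \(\theta\), the class \(c\) demands admitted in the last \(3\theta\tau\) time units form a loss network. The stationary law of a loss network is that of independent Poisson counts, with means equal to the offered loads, conditioned on feasibility. This holds for deterministic holding times too (Burman et al. 1984, Kelly 1991). Here the counts are \(Q_{6\theta}\).

Differentiating the Poisson probabilities gives
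\[
\Gamma'(\rho)=\frac\tau2\sum_{i:\,c(i)=c}\lambda^i\,\mathbb P\big(\text{one more product } i \text{ demand does not fit}\ \big|\ Q_\rho\text{ is feasible}\big).
\]
Poisson arrivals see time averages, so the diversion rate is \((2/\tau)\Gamma'(6\theta)\). Its mean over \(\theta\) is
\[
\frac{\Gamma(12)-\Gamma(6)}{3\tau}\le\frac{\Gamma(12)}{3\tau}.
\]

To bound \(\Gamma(12)\), let \(x\) be an optimal second-stage solution in (5) for group \(g\). Mark all demands of a class \(c\) product \(i\) if \(x^i>N_g^i/2\). The number \(Y\) of marked demands is at most \(2\sum_{i:\,c(i)=c}x^i\). The unmarked class \(c\) demands use at most \(\lfloor2\sigma_j\rfloor\) units of each \(j\in\mathcal J_g\).

Retaining each class \(c\) demand with probability \(3/4\) produces a copy of \(Q_{3/4}\). It contains no marked demand with probability \(\mathbb E4^{-Y}\ge4^{-\mathbb EY}\). Since \(Q_{12}\) is a sum of 16 independent such copies, \(\Gamma(12)\le16\ln4\cdot\mathbb EY\).

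The contribution of \((g,c)\) to the second sum in (4) is therefore at most
\[
\frac{64\ln4}3\,\Big(\max_{i:\,c(i)=c}b^i\Big)\,\mathbb E\sum_{i:\,c(i)=c}x^i .
\]
The constant is below 30, and penalties within a class differ by a factor of at most two. Summing over \(g\) and \(c\) gives at most 60 times the second-stage cost in (5), or 30 times under equal penalties. Both claims follow.

3) In the tree system, set \(\sigma_j=1\). Back-order each demand for which the sample has another demand at its node or at an ancestor. For a given demand this has probability at most \(1/(2M)\). Hence
\[
L(\sigma)\le n+\frac{Mn}2\cdot\frac1{2M}=\frac{5n}4,
\]
and (14) gives the claim. ∎
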